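# Interference-free Rates with Finitely Many Users in Full-duplex Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A full-duplex base station that serves half-duplex users exposes its downlink to inter-user interference (IUI) from its uplink. In this paper, the high-SNR cost of IUI is studied for a Gaussian cell with $M$ base station antennas, $n$ uplink users and $m$ downlink users. The users have single antennas, the channel is constant and known at all terminals, and each transmitter has power $P$. The base station removes self-interference perfectly and does not relay.

For almost every channel, each rate tuple in the product of the interference-free uplink and downlink capacity regions is shown to be achievable to within $P^{-c}$ nats at large $P$. The only condition is that its largest uplink rate and its largest downlink rate add up to at most $(1-\epsilon)\log P$, and $c>0$ depends on $\epsilon$ and the channel. This sum can never exceed $\log P+O(1)$. Furthermore, for almost every channel, the sum capacity lost to IUI tends to zero if and only if $M/n+M/m<1$. The least number of users for which IUI is asymptotically free is therefore $4M+1$, or five for a single antenna. A temporal fair schedule that operates at interference-free rates is obtained as an application.

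## I. Introduction

An in-band full-duplex (FD) base station (BS) could in principle carry a full uplink (UL) and a full downlink (DL) in one band. When the users are half-duplex (HD), however, every UL transmission reaches the DL receivers as inter-user interference (IUI). This obstacle remains even if self-interference at the BS is removed perfectly. It is natural to ask how much rate IUI must cost, and how many users the BS needs in order to make the cost negligible.

Shahsavari, Shirani, Khojastepour and Erkip [1] manage IUI by scheduling. In each slot the BS serves either one user, or one UL–DL pair whose DL member treats IUI as noise or cancels it successively. They find optimal long-term temporal fair schedulers for these four modes. For a fixed channel with nonzero IUI, each mode has sum-rate at most $\log P+O(1)$, which is the HD scaling. Karakus and Diggavi [2] show that scheduling does remove the cost of IUI under Rayleigh fading when the number of users tends to infinity.

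For finitely many users, interference alignment has given degrees of freedom (DoF) results [3], [4]. Jeon, Chae and Lim [4] determine the sum DoF when the channel changes independently from symbol to symbol. Their formula equals $2M$ exactly when $M/n+M/m\le1$. A DoF result leaves a loss of $o(\log P)$, which may be unbounded. Constant-gap results are known for the cell with one UL and one DL user [5] and, outside an outage set, for the related two-user X channel [6]. We know of no earlier vanishing-gap result for a fixed FD cell in which IUI is of the same order as the signal.

This paper considers a constant channel that is known exactly, with ideal self-interference cancellation and no relaying. For almost every such channel, the contributions are as follows:

- We prove that the capacity region agrees with the interference-free region to within $P^{-c}$, wherever each UL rate plus each DL rate is at most $(1-\epsilon)\log P$. No achievable tuple has such a sum above $\log P+O(1)$.
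- We show that the loss in sum capacity vanishes if $M/n+M/m<1$ and tends to infinity otherwise.
- For a single-antenna BS, we give a schedule that serves an explicit set of short-term temporal demands at asymptotically interference-free rates in both directions.

The UL constellations use the monomial construction of Cadambe and Jafar [7], in its form for constant channels [8], [9]. The DL uses Marton coding [10] on top of dirty paper coding [11] and UL–DL duality [12]. Two further steps close the gap. First, the UL signals are made to look Gaussian at the BS while staying aligned at every DL user. Second, the DL auxiliary variables carry discrete *masks* that absorb IUI, and the entropy of the masks is recovered in Marton's covering term.

Additive combinatorics was used for interference converses by Etkin and Ordentlich [13]. Our converse uses entropic sumset inequalities [14], the binary-expansion arguments of Bukh [15] and Bush and Zhao [16], and Brauer's addition chains [17].

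*Notation:* Logarithms are natural, $L=\log P$, and $[n]=\{1,\dots,n\}$. Discrete and differential entropies are written $\mathsf H$ and $\mathsf h$. For a vector $R$, we write $R(S)=\sum_{i\in S}R_i$, and $(R-\delta)^+$ is taken coordinatewise. The indicator vector of a set $E$ is $\mathbf 1_E$.

## II. System Model

### A. Communication Model

The BS has $M$ transmit and $M$ receive antennas. It serves $n\ge1$ UL users and $m\ge1$ DL users, each with one antenna. The received signals are

$$Y_0=\sum_{i=1}^n g_iX_i+Z_0,\qquad Y_j=f_jX_0+\sum_{i=1}^n h_{ji}X_i+Z_j,\quad j\in[m].$$

Here $X_0,Y_0\in\mathbb C^M$ are the input and output of the BS, and all noise components are independent $\mathcal{CN}(0,1)$. The matrix $G$ has columns $g_i$, the matrix $F$ has rows $f_j$, and $H=(h_{ji})$. We write $G_S$ for the columns in $S$ and $F_J$ for the rows in $J$. The channel $(G,F,H)$ is fixed and known at all terminals.

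**Definition 1 (Capacity Region).** Each user has an independent uniform message. UL user $i$ encodes its own message, and the BS encodes the DL messages. Each transmitter has average power at most $P$. The capacity region $\mathcal C(P)$ is the closure of the set of tuples $(R_{\rm UL},R_{\rm DL})$ achievable with vanishing error probability.

### B. Interference-free Rates

If $H=0$, the capacity region is $\mathcal C_{\rm UL}(P)\times\mathcal C_{\rm DL}(P)$. The first factor is the multiple access region

$$\mathcal C_{\rm UL}(P)=\{R\ge0:\ R(S)\le\log\det(I+PG_SG_S^*),\ S\subseteq[n]\}.$$

By [12], [18], the broadcast region $\mathcal C_{\rm DL}(P)$ is the union, over $p\ge0$ with $\sum_jp_j\le P$, of the polymatroids

$$\mathcal R(p)=\Big\{R\ge0:\ R(J)\le\log\det\Big(I+\sum_{j\in J}p_jf_j^*f_j\Big),\ J\subseteq[m]\Big\}.$$

**Definition 2 (Interference Loss).** The loss $\Gamma(P)$ is the largest sum-rate in $\mathcal C_{\rm UL}(P)\times\mathcal C_{\rm DL}(P)$ minus the largest sum-rate in $\mathcal C(P)$.

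### C. Regular Channels

**Definition 3 (Regular Channel).** The channel is regular if for every $d$ there is $\kappa_d$ with the following property. For every $B\ge2$, and every nonzero polynomial $\Pi$ of degree at most $d$ whose coefficients are Gaussian integers of modulus at most $B$,

$$|\Pi(G,F,H)|\ge B^{-\kappa_d}.$$

In particular, all minors of $G$, $F$ and $H$ are nonzero for a regular channel.

**Lemma 1.** Lebesgue-almost every channel is regular.

The proof is given in Appendix A.

## III. Feasibility of Interference-free Rates

### A. Capacity Region

The main result is the following.

**Theorem 1.** Let the channel be regular.

(i) We have $\mathcal C(P)\subseteq\mathcal C_{\rm UL}(P)\times\mathcal C_{\rm DL}(P)$. As $P\to\infty$, every tuple in $\mathcal C(P)$ satisfies

$$\max_iR_{{\rm UL},i}+\max_jR_{{\rm DL},j}\le\log P+O(1).$$

(ii) For every $\epsilon\in(0,1)$ there are $c>0$ and $P_0$ such that the following holds for $P\ge P_0$. If $(R_{\rm UL},R_{\rm DL})\in\mathcal C_{\rm UL}(P)\times\mathcal C_{\rm DL}(P)$ and

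$$\max_iR_{{\rm UL},i}+\max_jR_{{\rm DL},j}\le(1-\epsilon)\log P,$$

then $\big((R_{\rm UL}-P^{-c})^+,(R_{\rm DL}-P^{-c})^+\big)\in\mathcal C(P)$.

The proof is given in Appendix D. The theorem determines the region to within a vanishing gap, except in a layer of width $\epsilon\log P+O(1)$ along the constraint in (i).

### B. Sum Capacity

**Theorem 2.** Let $\ell=M/n+M/m$. For almost every channel, the following hold as $P\to\infty$.

(a) If $\ell<1$, then $\Gamma(P)=O(P^{-c})$ for some $c>0$.

(b) If $\ell=1$, then $\Gamma(P)=o(\log P)$ and $\Gamma(P)\to\infty$.

(c) If $\ell>1$, then $\Gamma(P)=\Theta(\log P)$.

The proof is given in Appendix E. Since $\ell\ge4M/(n+m)$, a vanishing loss requires at least $4M+1$ users, and $(n,m)=(2M,2M+1)$ attains this number. For example, with one antenna, two UL users and three DL users, the sum capacity is

$$\log\big(1+P(|g_1|^2+|g_2|^2)\big)+\log\big(1+P\max_j|f_j|^2\big)-O(P^{-c}).$$

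With two users in each direction the DoF still double, but the loss is unbounded.

### C. Temporal Fair Scheduling

As in [1], let $M=1$, and let each of $k$ HD users have temporal demands $w_{{\rm UL},i}$ and $w_{{\rm DL},i}$ over a window of $s$ slots. Each slot is long enough for channel coding. The gains $G_{i,t}$ between user $i$ and the BS in slot $t$, together with the inter-user gains, are assumed to have a joint density. We allow several users to share a slot. A share $w$ of a slot then means the rate $w\log(1+P|G_{i,t}|^2)$ that this much exclusive, interference-free time would provide.

**Corollary 1.** Suppose that all $sw_{{\rm UL},i}$ and $sw_{{\rm DL},i}$ are nonnegative integers, and that

$$\sum_iw_{{\rm UL},i}\le1,\qquad\sum_iw_{{\rm DL},i}\le1,\qquad 2w_{{\rm UL},i}+3w_{{\rm DL},i}\le1,\quad i\in[k].$$

Then there is a schedule in which user $i$ has UL share $1/2$ in $2sw_{{\rm UL},i}$ slots, and DL share $1/3$ in $3sw_{{\rm DL},i}$ other slots. Almost surely, all these shares are achievable simultaneously up to a rate loss that vanishes as $P\to\infty$.

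*Proof.* Introduce two UL seats and three DL seats. Join user $i$ to each UL seat by $sw_{{\rm UL},i}$ edges and to each DL seat by $sw_{{\rm DL},i}$ edges. This bipartite multigraph has maximum degree at most $s$. By König's edge-coloring theorem it splits into $s$ matchings, one for each slot. In each slot the required rates lie in $\mathcal C_{\rm UL}\times\mathcal C_{\rm DL}$ by time division, and each UL–DL pair has total rate $\frac56L+O(1)$. Lemma 1 and Theorem 1 now apply. ∎

For $k\ge5$ and $s=k$, the corollary covers the demands $w_{{\rm UL},i}=w_{{\rm DL},i}=1/k$, which are the largest equal demands allowed in [1]. The resulting sum-rate is $2\log P+O(1)$. By Theorem 1(i) with $n=m=1$, the four modes of [1] give at most $\log P+O(1)$.

## IV. Mask Based Strategies

We first describe the idea for $M=1$, $n=3$ and $m=2$. Each UL user has a constellation with slightly more than $P^{1/3}$ points. At the BS, the three constellations add up to more than $P$ points, which are spread so evenly that the output is nearly Gaussian. At each DL user they add up to only about $P^{1/3}$ points.

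The BS adds a slightly larger discrete mask to each DL auxiliary variable, so that IUI hardly changes the entropy of the mask. Each mask costs about $L/3$ in decoding. However, a linear combination of the two auxiliary variables cancels $X_0$ and reveals both masks, because $2/3<1$. Marton's covering term therefore returns this cost.

### A. Uplink Constellations and Masks

Fix a regular channel, a value of $\epsilon$, and a target tuple as in Theorem 1(ii). Put

$$a=\frac{\max_iR_{{\rm UL},i}}{L}+\frac\epsilon4,\qquad b=a+\frac\epsilon4 .$$

Then $\epsilon/4\le a<b\le1-\epsilon/2$, and

$$R_{{\rm UL},i}\le(a-\epsilon/4)L,\qquad R_{{\rm DL},j}\le(1-b-\epsilon/2)L.\tag{1}$$

Let $\mathcal M_d$ be the set of monomials of degree at most $d$ in the entries of $H$. It has $\nu_d=\binom{nm+d}{d}$ elements. Fix $d$ with $\nu_{d+1}/\nu_d\le1+\epsilon/8$. Let $K$ be a large integer, and put

$$\eta=1/K,\qquad B=P^{a\eta/(2\nu_d)},\qquad B'=\lceil P^{b\eta/(2\nu_{d+1})}\rceil .$$

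We choose $K$ after $d$, and then take $P$ large. The constant in $O(\eta)$ depends only on the channel and $\epsilon$. The positive constants $C$ and $c$ may also depend on $K$, and may change from line to line. None of these depends on the target tuple. For large $P$, constants and powers of $L$ are absorbed into $P^{O(\eta)}$ or $P^{-c}$.

**Definition 4 (Digits and Masks).** An *uplink digit* is a sum $\sum_{\mu\in\mathcal M_d}z_\mu\,\mu(H)$ with independent coefficients. Each $z_\mu$ is obtained from a $\mathcal{CN}(0,B^2)$ variable by clipping its real and imaginary parts to $[-BL,BL]$ and rounding them toward zero.

A *mask digit* is a sum $\sum_{\mu\in\mathcal M_{d+1}}z'_\mu\,\mu(H)$, where all real and imaginary parts of the coefficients are independent and uniform on $[B']$.

Let $W=(w_{ik})$ be an $n\times K$ matrix of independent uplink digits, and let $\widetilde W=(\tilde w_{jk})$ be an independent $m\times K$ matrix of independent mask digits. For a unit vector $\xi\in\mathbb C^K$, the UL inputs and the masks are

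$$X_i=\frac{\sqrt P}{\beta}\sum_kw_{ik}\xi_k,\qquad\Lambda_j=\frac{\sqrt P}{\beta}\sum_k\tilde w_{jk}\xi_k,\qquad\beta^2=B^2\sum_{\mu\in\mathcal M_d}|\mu(H)|^2 .$$

The digit $w_{ik}$ has mean zero and second moment below $\beta^2$, so $\mathbb E|X_i|^2<P$. By regularity, a digit determines its coefficients. Hence the atoms of an uplink digit have probability at most $CP^{-a\eta}$, and those of a mask digit at most $P^{-b\eta}$.

The vector $\xi$ is part of the code. We draw it once, uniformly from the unit sphere. A statement holds for *most* $\xi$ if its probability tends to one as $P\to\infty$. All information quantities are computed with $\xi$ fixed.

The next lemma covers two cases:

- For $S\subseteq[n]$ nonempty, let $\mathbf W$ consist of the rows of $W$ in $S$. Put $q=|S|$, $\alpha=a$, $A=G_S$ and $r=M$.
- For $J\subseteq[m]$ with $|J|>M$, let $\mathbf W$ consist of the rows of $\widetilde W$ in $J$. Put $q=|J|$, $\alpha=b$ and $r=q-M$. Let $A=A_J$ be an $r\times q$ matrix with orthonormal rows and $A_JF_J=0$.

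**Lemma 2.** Let $\Delta$ be the difference of two independent copies of $\mathbf W$.

(i) For $0\le\rho\le q$, we have $\Pr(\operatorname{rank}\Delta=\rho)\le P^{-\alpha(q-\rho)+O(\eta)}$.

(ii) If $\operatorname{rank}\Delta=\rho$, then $A\Delta$ has $\min(\rho,r)$ singular values that are at least $P^{-O(\eta)}$.

(iii) Let $\lambda=P^{1+O(\eta)}$, and let $Z\sim\mathcal{CN}(0,I_r)$ be independent of $\mathbf W$. For most $\xi$,

$$I(\mathbf W;\sqrt\lambda A\mathbf W\xi+Z)\ge-\log\Big(\Pr(\Delta=0)+P^{-\alpha q-(1-\alpha)+O(\eta)}+P^{-r+O(\eta)}\Big).$$

**Lemma 3.** For most $\xi$ and all $S\subseteq[n]$,

$$I(X_S;Y_0\mid X_{S^c})\ge R_{\rm UL}(S)-P^{-c}.$$

The proofs are given in Appendices A and B.

### B. Downlink Precoding

Consider powers that satisfy

$$p_j\ge P^{1-\eta},\qquad\sum_jp_j\le P-MP^{1-\eta}.\tag{2}$$

Since $F_J$ has full rank,

$$\log\det\Big(I+\sum_{j\in J}p_jf_j^*f_j\Big)=\big(\min(|J|,M)+O(\eta)\big)L.\tag{3}$$

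The vertices $R^\sigma$ of $\mathcal R(p)$ are indexed by ordered subsets $\sigma$ of $[m]$ [19]. The users in $\sigma$ receive the successive increments of the left side of (3), and the other users receive zero.

**Lemma 4.** Assume (2), and let $\sigma$ be an ordering of all of $[m]$. There are zero-mean jointly Gaussian variables $X_0,V_1,\dots,V_m$ with $\mathbb E\|X_0\|^2\le P$ and $\mathbb E|V_j|^2\le P^{O(\eta)}$ that have the following property. With $U_j=f_jX_0+V_j$, the quantity

$$\Psi(J)=\mathsf h(U_J)-\sum_{j\in J}\mathsf h(V_j-Z_j)$$

satisfies, for every nonempty $J\subseteq[m]$,

$$\Psi(J)\ge R^\sigma(J)-P^{-c},\qquad\Psi(J)\ge\big(\min(|J|,M)-O(\eta)\big)L.$$

**Definition 5 (Mask Based Strategy).** Take the variables of Lemma 4, independent of the digits and the noise. The UL users draw i.i.d. codebooks with the law of $X_i$. The BS applies Marton coding with input $X_0$ and auxiliary variables $\widetilde U_j=U_j+\Lambda_j$. The DL users treat IUI as i.i.d. non-Gaussian noise.

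We use Marton's bound in its form for several receivers [10], [20, Ch. 8]. Rates are achievable on a memoryless broadcast channel if, for every nonempty set $J$ of users with positive rates,

$$R(J)<\Phi(J):=\mathsf h(\widetilde U_J)-\sum_{j\in J}\mathsf h(\widetilde U_j\mid Y_j).\tag{4}$$

**Lemma 5.** For most $\xi$, the following holds for every mask based strategy and every nonempty $J$, with $q=|J|$:

$$\Phi(J)\ge\begin{cases}\Psi(J)-P^{-c},&\text{if }(1-b)q\ge M+\epsilon/8,\\[2pt] \big((1-b)q-\epsilon/8-O(\eta)\big)L,&\text{otherwise.}\end{cases}$$

Lemmas 4 and 5 are proved in Appendix C.

## V. Conclusion

For almost every constant channel, we have shown that an FD cell with $M/n+M/m<1$ attains the sum of its interference-free UL and DL sum capacities as $P\to\infty$, and that no other cell in this model does. The capacity region has been determined to within a vanishing gap away from the pairwise constraints.

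These results are fundamental limits rather than a practical design. They need exact channel knowledge, ideal self-interference cancellation and uncapped spectral efficiency, and the power $P_0$ given by the proof is very large. The behavior near the pairwise constraints remains open, as does the effect of relaying when $M/n+M/m=1$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a degree $d$ and a bounded set of channels. We claim that the set where $|\Pi|\le\delta<1$ has measure at most $C\delta^c$, uniformly over nonzero $\Pi$ with Gaussian integer coefficients.

Use induction on the number of variables. The claim is trivial for constants. Otherwise, regard $\Pi$ as a polynomial in a variable $z$ on which it depends. If $|\Pi|\le\delta$, then either its leading coefficient has modulus at most $\sqrt\delta$, or $z$ lies within $\delta^{1/(2d)}$ of one of at most $d$ roots. This proves the claim.

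There are at most $(2B+1)^C$ polynomials with coefficients bounded by $B$. Take $\delta=B^{-\kappa}$ with $\kappa$ large. The Borel–Cantelli lemma gives the required bound for all large integers $B$, almost everywhere. Increasing $\kappa$, by an amount depending on the channel, covers all $B\ge2$. ∎

*Proof of Lemma 2.* (i) We use the subspace argument of Odlyzko [21]. If the rank is $\rho$, some $\rho$ columns span all the others. Condition on these columns. In their span, some $q-\rho$ coordinates are determined by the remaining ones. The entries of $\Delta$ are independent, with atoms at most $CP^{-\alpha\eta}$. The probability is therefore at most

$$K^\rho(CP^{-\alpha\eta})^{(q-\rho)(K-\rho)}\le P^{-\alpha(q-\rho)+O(\eta)}.$$

(ii) Let $\Delta_1$ consist of $k=\min(\rho,r)$ linearly independent columns of $\Delta$, where we may assume $k\ge1$. Its entries are polynomials in $H$ of degree at most $d+1$, with Gaussian integer coefficients of size $P^{O(\eta)}$.

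In the first case, consider the determinant of the first $k$ rows of $G_S\Delta_1$. It is a nonzero polynomial in $(G,H)$, since it equals one when these rows of $G_S$ form a left inverse of $\Delta_1$. Its degree is bounded independently of $K$, so by regularity its modulus is at least $P^{-O(\eta)}$. All entries of $G_S\Delta_1$ are at most $P^{O(\eta)}$. Hence its smallest singular value is at least $P^{-O(\eta)}$.

In the second case $M+k\le q$, so some maximal minor of $[F_J\ \ \Delta_1]$ is a nonzero polynomial in $(F,H)$. As before, this matrix has smallest singular value at least $P^{-O(\eta)}$. Thus

$$\|A_J\Delta_1x\|=\min_y\|F_Jy+\Delta_1x\|\ge P^{-O(\eta)}\|x\|.$$

(iii) Mutual information is at least the cutoff rate of the same input distribution [22, Sec. 5.6]. Here this gives

$$I(\mathbf W;\sqrt\lambda A\mathbf W\xi+Z)\ge-\log\mathbb E_\Delta\exp(-\lambda\|A\Delta\xi\|^2/4).$$

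Write $\xi=\zeta/\|\zeta\|$ with $\zeta\sim\mathcal{CN}(0,I_K)$, so that $\|\zeta\|$ is independent of $\xi$. For any matrix $T$, restriction to the event $\|\zeta\|\le1$ gives

$$\mathbb E_\xi e^{-\|T\xi\|^2}\le C\,\mathbb E_\zeta e^{-\|T\zeta\|^2}=\frac{C}{\det(I+TT^*)}.$$

By (i) and (ii), rank $\rho\ge1$ contributes at most $P^{-\alpha(q-\rho)-\min(\rho,r)+O(\eta)}$ on average over $\xi$. For $1\le\rho\le r$ we have $\alpha(q-\rho)+\rho\ge\alpha q+1-\alpha$. For $\rho>r$ the contribution is at most $P^{-r+O(\eta)}$. Markov's inequality, with a factor $P^\eta$, completes the proof. ∎

## Appendix B: Proof of Lemma 3

Let $q=|S|\ge1$. Lemma 2 with $\lambda=P/\beta^2$ gives

$$I(X_S;Y_0\mid X_{S^c})\ge\big(\min(aq,M)-O(\eta)\big)L.$$

If $aq\le M+\epsilon/8$, then (1) gives $R_{\rm UL}(S)\le(\min(aq,M)-\epsilon/8)L$, and the lemma follows.

Now assume $aq>M+\epsilon/8$, so that $G_S$ has rank $M$. Let $\phi_\xi$ be the density of $G_S\mathbf W\xi/\beta+Z_0/\sqrt P$. Let $\phi_0$ be the $\mathcal{CN}(0,G_SG_S^*+I/P)$ density. Then

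$$\log\det(I+PG_SG_S^*)-I(X_S;Y_0\mid X_{S^c})=\mathsf h(\phi_0)-\mathsf h(\phi_\xi),$$

so it suffices to bound the right side by $P^{-c}$.

**Step 1: Reduction to an $L^2$ bound.** For $x,y\ge0$,

$$x\log x-y\log y\le x|x-y|+(y|x-y|)^{1/4}.$$

For $x>y$, this follows from convexity and $1+\log x\le x$. For $x<y$, superadditivity of $u\log u$ bounds the left side by $-(y-x)\log(y-x)\le\sqrt{y-x}$.

Put $\delta=\|\phi_\xi-\phi_0\|_2$. Integrating and using Hölder's inequality gives

$$\mathsf h(\phi_0)-\mathsf h(\phi_\xi)\le\delta(\delta+\|\phi_0\|_2)+\delta^{1/4}\Big(\int\phi_0^{2/7}\Big)^{7/8}.$$

The terms involving only $\phi_0$ are bounded uniformly in $P\ge1$. By Markov's inequality, it is enough to prove $\mathbb E_\xi\delta^2\le P^{-c}$.

For $x\in\mathbb C^K$, let $\psi_x(t)=\mathbb E_{\mathbf W}\exp(2\mathrm i\operatorname{Re}t^*G_S\mathbf Wx/\beta)$. By Plancherel's theorem,

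$$\delta^2=C\int_{\mathbb C^M}\big|\psi_\xi(t)-e^{-\|G_S^*t\|^2}\big|^2e^{-2\|t\|^2/P}\,dt.$$

**Step 2: Low frequencies.** Put $t_0=B^{1/(2M+2)}$. Clipping and rounding change each coefficient by a zero-mean error of bounded variance. Thus $\mathbf W\xi/\beta$ can be coupled with a $\mathcal{CN}(0,I_q)$ vector with root mean square error at most $C/B$. It follows that

$$\big|\psi_\xi(t)-e^{-\|G_S^*t\|^2}\big|\le C\|t\|/B.$$

The ball $\|t\|\le t_0$ therefore contributes at most $Ct_0^{2M+2}/B^2=C/B$. Outside this ball, the Gaussian term contributes less than any negative power of $P$.

**Step 3: High frequencies.** It remains to bound

$$\Theta=\mathbb E_\xi\int_{\|t\|>t_0}|\psi_\xi(t)|^2e^{-2\|t\|^2/P}\,dt.$$

Write $\xi=\zeta/\|\zeta\|$ as before. Restrict to $1/2\le\|\zeta\|\le1$, and substitute $t=\|\zeta\|u$. Since $\mathbb E_\zeta|\psi_\zeta(u)|^2=\mathbb E_\Delta\exp(-\|u^*G_S\Delta\|^2/\beta^2)$, we obtain

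$$\Theta\le C\,\mathbb E_\Delta\int_{\|u\|>t_0}\exp\Big(-\frac{\|u^*G_S\Delta\|^2}{\beta^2}-\frac{\|u\|^2}{2P}\Big)\,du.$$

Suppose first that $\Delta$ has rank $\rho<M$. By Lemma 2(ii), the integral over all of $\mathbb C^M$ is at most $P^{M-\rho+O(\eta)}$. By Lemma 2(i), such matrices contribute at most

$$P^{M-aq-(1-a)\rho+O(\eta)}\le P^{-\epsilon/8+O(\eta)}.$$

If the rank is at least $M$, the integrand is at most $\exp(-\|u\|^2P^{-O(\eta)})$. Hence the region $\|u\|>t_1$ contributes less than any negative power of $P$, for a suitable $t_1=P^{O(\eta)}$.

The remaining shell $t_0<\|u\|\le t_1$ has volume at most $P^{O(\eta)}$. The columns of $\Delta$ are independent, so the expected integrand is at most $\chi(u)^K$, where

$$\chi(u)=\mathbb E\exp(-|u^*G_S\Delta_{\cdot1}|^2/\beta^2)$$

and $\Delta_{\cdot1}$ is the first column. The function $\chi$ is nonincreasing along rays. The vector $\Delta_{\cdot1}/\beta$ can be coupled with a $\mathcal{CN}(0,2I_q)$ vector with error at most $C/B$. For $\|u\|=t_0$, this gives

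$$\chi(u)\le\frac1{1+2\|G_S^*u\|^2}+\frac{Ct_0}{B}\le\frac C{t_0^2}.$$

The shell thus contributes at most

$$P^{O(\eta)}t_0^{-2K}=P^{-a/(2\nu_d(M+1))+O(\eta)}.$$

The main exponent does not depend on $K$, and $a\ge\epsilon/4$. Taking $K$ large gives $\Theta\le P^{-c}$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Relabel the users so that $\sigma=(1,\dots,m)$. Put $\Sigma_j=I+\sum_{i<j}p_if_i^*f_i$, and let $u_j$ be the unit vector in the direction of $\Sigma_j^{-1}f_j^*$. Then $R^\sigma_j=\log(1+\gamma_j)$, where

$$\gamma_j=p_jf_j\Sigma_j^{-1}f_j^*=\frac{p_j|f_ju_j|^2}{1+\sum_{i<j}p_i|f_iu_j|^2}\ge P^{-O(\eta)}.\tag{5}$$

Following [12], define $\tilde p_m,\dots,\tilde p_1$ successively by

$$\tilde p_j|f_ju_j|^2=\gamma_jQ_j,\qquad Q_j=1+\sum_{i>j}\tilde p_i|f_ju_i|^2.\tag{6}$$

Evaluate $\sum_jp_j\tilde p_j|f_ju_j|^2/\gamma_j$ once by (5) and once by (6). The cross terms agree, so $\sum_j\tilde p_j=\sum_jp_j$.

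For $i>j$, equations (5) and (6) give

$$\tilde p_i|f_ju_i|^2\le\frac{p_i}{p_j}\cdot\frac{\tilde p_i|f_iu_i|^2}{\gamma_i}\le P^\eta Q_i .$$

By downward induction, $Q_j\le P^{O(\eta)}$.

Take independent variables $x_j\sim\mathcal{CN}(0,\tilde p_j)$, $X_*\sim\mathcal{CN}(0,P^{1-\eta}I_M)$ and $V_{*j}\sim\mathcal{CN}(0,P^{-\eta})$. Set

$$X_0=X_*+\sum_ju_jx_j,\qquad V_j=\frac{f_ju_jx_j}{\gamma_j}-\sum_{i>j}f_ju_ix_i+V_{*j}.$$

By (2), $\mathbb E\|X_0\|^2\le P$. Moreover,

$$\mathbb E|V_j-Z_j|^2=(1+1/\gamma_j)Q_j+P^{-\eta}\le P^{O(\eta)},\tag{7}$$

$$U_j=f_jX_*+V_{*j}+\sum_{i<j}f_ju_ix_i+(1+1/\gamma_j)f_ju_jx_j.$$

Apply the chain rule to $\mathsf h(U_J)$, conditioning the term for $U_j$ on $X_*$, all $V_{*i}$, and $x_1,\dots,x_{j-1}$. This gives

$$\mathsf h(U_J)\ge\sum_{j\in J}\log\big(\pi e(1+1/\gamma_j)^2\gamma_jQ_j\big).$$

With (7), we get $\Psi(J)\ge\sum_{j\in J}\log(1+\gamma_j)-mP^{-\eta}$, which is the first bound. The second follows from (7), because the covariance of $U_J$ is at least $P^{1-\eta}F_JF_J^*+P^{-\eta}I$. ∎

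*Proof of Lemma 5.* Each row of $\widetilde W$ is uniformly distributed, with entropy

$$\mathsf H_0=2K\nu_{d+1}\log B'=bL+O(1).$$

The interference at DL user $j$ is

$$\Omega_j=\frac{\sqrt P}\beta\sum_k\Big(\sum_ih_{ji}w_{ik}\Big)\xi_k .$$

Each inner sum is a combination of the monomials in $\mathcal M_{d+1}$. The real and imaginary parts of its coefficients are integers of size at most $nBL$. Counting the possible coefficients gives

$$\mathsf H(\Lambda_j-\Omega_j)\le2K\nu_{d+1}\log(B'+2nBL)\le\mathsf H_0+P^{-c}.$$

The last step holds because $b/\nu_{d+1}-a/\nu_d\ge\epsilon/(8\nu_{d+1})$, so that $B/B'\le P^{-c}$.

Since $\widetilde U_j-Y_j=(V_j-Z_j)+(\Lambda_j-\Omega_j)$, we obtain

$$\mathsf h(\widetilde U_j\mid Y_j)\le\mathsf h(V_j-Z_j)+\mathsf H_0+P^{-c}.$$

Let $\mathbf W$ consist of the rows of $\widetilde W$ in $J$, and put $e_J=\mathsf H(\mathbf W\mid\widetilde U_J)$. Then

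$$\mathsf h(\widetilde U_J)=\mathsf h(U_J)+I(\mathbf W;\widetilde U_J)=\mathsf h(U_J)+q\mathsf H_0-e_J.$$

The mask entropies cancel in (4), leaving

$$\Phi(J)\ge\Psi(J)-e_J-P^{-c}.\tag{8}$$

If $q\le M$, then $e_J\le q\mathsf H_0$. Lemma 4 gives $\Phi(J)\ge((1-b)q-O(\eta))L$, as required.

If $q>M$, then

$$A_J\widetilde U_J=\frac{\sqrt P}{\beta}A_J\mathbf W\xi+A_JV_J.$$

The last term is Gaussian and independent of $\mathbf W$. Its covariance is at most $P^{O(\eta)}I$, with the same bound for all strategies. Add independent noise to make it white at this level, and apply Lemma 2(iii). Since $\Pr(\Delta=0)=e^{-q\mathsf H_0}$,

$$e_J\le\log\Big(1+P^{-(1-b)+O(\eta)}+P^{M-(1-b)q+O(\eta)}\Big).$$

If $(1-b)q\ge M+\epsilon/8$, this is at most $P^{-c}$, and (8) gives the first case. Otherwise, (8) and Lemma 4 give

$$\Phi(J)\ge\big(\min(M,(1-b)q)-O(\eta)\big)L,$$

which implies the second case. ∎

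## Appendix D: Proof of Theorem 1

**Part (ii).** Fix one $\xi$ for which Lemmas 3 and 5 hold. By Lemma 3 and the multiple access coding theorem, the UL supports $(R_{\rm UL}-P^{-c})^+$. Averaged over the UL codebooks, IUI is i.i.d. in time and independent of the BS input. The DL is therefore the memoryless broadcast channel used in (4).

Choose $p$ with $R_{\rm DL}\in\mathcal R(p)$, and replace it by

$$p'_j=\big(1-(m+M)P^{-\eta}\big)p_j+P^{1-\eta}.\tag{9}$$

These powers satisfy (2), and each log-determinant decreases by at most $P^{-c}$. Thus $R=(R_{\rm DL}-P^{-c})^+$ lies in $\mathcal R(p')$. Write it as a convex combination $R=\sum_\sigma\theta_\sigma R^\sigma$ of vertices.

The vertices themselves may violate (1), so we shift them. Let $E_\sigma$ be the set of the first $\min(|\sigma|,M)$ users in $\sigma$, and put $x=\sum_\sigma\theta_\sigma\mathbf 1_{E_\sigma}$. By (3),

$$R^\sigma=(\mathbf 1_{E_\sigma}+O(\eta))L,\qquad R=(x+O(\eta))L,\qquad x([m])\le M.$$

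Define

$$T^\sigma=R^\sigma+(1-\epsilon/8)L\,(x-\mathbf 1_{E_\sigma}).$$

Then $\sum_\sigma\theta_\sigma T^\sigma=R$, and

$$T^\sigma=\Big(\frac\epsilon8\mathbf 1_{E_\sigma}+\Big(1-\frac\epsilon8\Big)x+O(\eta)\Big)L.\tag{10}$$

Extend $\sigma$ to an ordering of $[m]$, which can only increase the coordinates of the vertex. Use the corresponding mask based strategy. We claim that $T^\sigma(J)\le\Phi(J)+P^{-c}$ for every nonempty $J$. Put $q=|J|$ and consider three cases.

1. Suppose $(1-b)q<M+\epsilon/8$. By (1) and (10), $T^\sigma(J)\le((1-b)q-3\epsilon/8+O(\eta))L$. The second case of Lemma 5 applies.
2. Suppose $(1-b)q\ge M+\epsilon/8$ and $|J\cap E_\sigma|=M$. Since $x(J)\le M$, we have $T^\sigma(J)\le R^\sigma(J)\le\Psi(J)+P^{-c}$. The first case of Lemma 5 applies.
3. Suppose $(1-b)q\ge M+\epsilon/8$ and $|J\cap E_\sigma|<M$. By (10) and Lemma 4, $T^\sigma(J)\le(M-\epsilon/8+O(\eta))L\le\Psi(J)$. Again the first case of Lemma 5 applies.

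By (4), the DL supports $(T^\sigma-2P^{-c})^+$. Time sharing with the weights $\theta_\sigma$ then gives $(R-2P^{-c})^+$, and the UL input distribution stays the same throughout.

The sum of the UL and DL error probabilities vanishes on average over the UL codebooks. The average powers of these codebooks are below $P$ with probability tending to one. Hence one choice of codebooks works for both directions. Decreasing $c$ completes the proof.

**Part (i).** Revealing the UL messages to the DL users removes IUI, which proves the inclusion.

For a code of length $N$, write $\bar{\mathsf h}=\mathsf h/N$. We use the following comparison. Suppose that $X-X'$ has average power $O(1)$. Let $Z$ and $Z'$ be white Gaussian noises with variances of order one, independent of each other and of $(X,X')$. Then

$$\bar{\mathsf h}(X+Z)=\bar{\mathsf h}(X'+Z')+O(1).\tag{11}$$

This follows by symmetry from

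$$\mathsf h(X+Z)+\mathsf h(Z')\le\mathsf h(X+Z,X'+Z')\le\mathsf h(X'+Z')+\mathsf h(X-X'+Z-Z').$$

Let $A_i=h_{1i}(X_i^N+Z_i')$, where the $Z'_i$ are independent white Gaussian noises of unit variance. The $A_i$ are independent. Put

$$y_i=\bar{\mathsf h}(A_i),\qquad v_j=\bar{\mathsf h}\Big(\sum_i\frac{h_{ji}}{h_{1i}}A_i\Big).$$

Take $N$ large enough that the error terms in Fano's inequality are at most one per symbol. We have $NR_{{\rm UL},i}\le I(X_i^N;Y_0^N\mid X_k^N,k\ne i)+N$ and $NR_{{\rm DL},j}\le I(X_0^N;Y_j^N)+N$. Since $X_0^N$ is independent of the UL inputs, (11) gives

$$R_{{\rm UL},i}\le y_i+O(1),\qquad R_{{\rm DL},j}\le L-v_j+O(1),\qquad y_i\le v_j+O(1).\tag{12}$$

The last inequality holds because adding independent terms does not decrease entropy. Adding the three inequalities proves (i). ∎

## Appendix E: Proof of Theorem 2

We assume throughout that the channel is regular.

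**Part (a).** Average the UL vertices over all orderings of $[n]$. The result attains the UL sum capacity, and each coordinate is $(M/n)L+O(1)$.

For the DL, take sum-rate optimal powers and modify them by (9), with a small $\eta$. Average the vertices over all orderings of $[m]$. The result is within $P^{-c}$ of the DL sum capacity. By (3), each coordinate is $(M/m+O(\eta))L$. Theorem 1(ii) now applies with $\epsilon=(1-\ell)/2$.

**Part (c).** The interference-free sum capacity is $(\min(n,M)+\min(m,M))L+O(1)$, so $\Gamma=O(L)$. A tuple with loss $\Gamma$ has

$$\max_iR_{{\rm UL},i}+\max_jR_{{\rm DL},j}\ge\big(\min(1,M/n)+\min(1,M/m)\big)L-\Gamma-O(1).$$

The coefficient of $L$ exceeds one when $\ell>1$. Theorem 1(i) gives $\Gamma=\Omega(L)$.

**Part (b).** For every $\epsilon\in(0,1)$ and large $P$, the rates $(1-\epsilon)ML/n$ and $(1-\epsilon)ML/m$ satisfy the assumptions of Theorem 1(ii). Hence $\Gamma=o(L)$.

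Suppose now that $\Gamma(P)$ stays bounded along a sequence $P\to\infty$. Then there are codes with sum-rate $ML-O(1)$ in each direction. Note that $n,m\ge2$, and put $\alpha=M/n=1-M/m<1$. We keep the notation of (12).

**Step 1: The inputs must be aligned.** Summing (12) gives $\sum_iy_i\ge n\alpha L-O(1)$ and $\sum_jv_j\le m\alpha L+O(1)$. Since $y_i\le v_j+O(1)$, every $y_i$ and every $v_j$ equals $\alpha L+O(1)$. Put $\tau=h_{11}h_{22}/(h_{12}h_{21})$. Dropping independent terms from $v_1$ and $v_2$ gives

$$\bar{\mathsf h}(A_i+A_k)\le\alpha L+O(1)\quad(i\ne k),\qquad\bar{\mathsf h}(A_1+\tau A_2)\le\alpha L+O(1).$$

For independent random vectors with finite entropies,

$$\mathsf h(Y\pm Z)+\mathsf h(X)\le\mathsf h(X+Y)+\mathsf h(X+Z);$$

see [14]. The plus case follows from $I(Y;X+Y+Z)\le I(Y;X+Y)$. The minus case follows by bounding $\mathsf h(X+Y,X+Z)=\mathsf h(Y-Z,X+Z)$ from both sides.

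Apply this with $X=A_1$. Let $A$ and $A'$ be copies of $A_2$, independent of each other and of the $A_i$. We obtain a constant $\kappa$, independent of $P$ and $N$, such that

$$I(A';A+\lambda A')\le\kappa N\quad(\lambda\in\{1,-1,\tau\}),\qquad I(A_i;A+A_i)\le\kappa N\quad(i\in[n]).\tag{13}$$

On the other hand, each BS antenna has output entropy at most $L+O(1)$ per symbol, while the UL sum-rate is $ML-O(1)$. Let $\omega_i$ be the first entry of $g_i$ divided by $h_{1i}$. Fano's inequality and (11), applied to the first antenna, give

$$\bar{\mathsf h}\Big(\sum_i\omega_iA_i\Big)\ge L-O(1).\tag{14}$$

**Step 2: Approximation of $\omega_i$.** Sprindžuk's theorem [23] implies that almost every $\tau\in\mathbb C$ has the following property. For every $D$ there is $c_D>0$ such that each nonzero integer polynomial $\Pi$ of degree at most $D$ satisfies

$$|\Pi(\tau)|\ge c_D\|\Pi\|_\infty^{-D/2},$$

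where $\|\Pi\|_\infty$ is the largest modulus of a coefficient. For almost every channel, our $\tau$ has this property and is not real.

Fix $D\ge3$, and put $B=P^{1/(D-2)}$. On the real polynomials of degree at most $D$, consider the norm

$$\max\big(\|\Pi\|_\infty/B,\ B^{D/2}|\Pi(\tau)|\big).$$

Nonzero integer polynomials have norm at least $\min(1,c_D)$. The unit ball has volume of order $B^{D-1}\cdot B^{-D}=1/B$. By Minkowski's second theorem, the last successive minimum is $O_D(B)$. Every real polynomial is therefore within $O_D(B)$ of an integer polynomial in this norm.

Apply this to a fixed real polynomial whose value at $\tau$ is $\omega_i$. We get an integer polynomial $\Pi_i$ with

$$\|\Pi_i\|_\infty=O_D(B^2),\qquad|\Pi_i(\tau)-\omega_i|=O_D(P^{-1/2}).\tag{15}$$

**Step 3: A short chain.** Call $c_0=1,c_1,\dots,c_r$ a *chain* if each $c_k$ with $k\ge1$ equals $c_i+c_j$, $-c_i$ or $\tau c_i$ for some $i,j<k$.

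First generate the values at $\tau$ of all polynomials of degree at most $D$ with coefficients in $\{-1,0,1\}$. This takes $O_D(1)$ steps. Then expand the coefficients of $\Pi_i$ in signed binary form and use Horner's rule, at two steps per binary digit. By (15), some chain contains all the $\Pi_i(\tau)$ and has length

$$r\le\frac{6nL}{D-2}+O_D(1).$$

Take independent copies $A^{(k)},A'^{(k)}$ of $A$, and form

$$S_k=\sum_{i\le k}c_i\big(A^{(i)}+A'^{(i)}\big).$$

Suppose that $c_k=c_i+c_j$. Adding $c_kA^{(k)}$ to $S_{k-1}$ raises the entropy by

$$I\big(A^{(k)};S_{k-1}+c_kA^{(k)}\big)\le I\big(A^{(k)};A^{(i)}+A^{(k)},\,A'^{(j)}+A^{(k)}\big)\le2\kappa N.$$

The first step is data processing. The second uses (13) and the conditional independence of the two observations given $A^{(k)}$. If instead $c_k=\lambda c_i$ with $\lambda\in\{-1,\tau\}$, data processing and (13) bound the increase by $\kappa N$. The same bounds hold when $c_kA'^{(k)}$ is added. Therefore

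$$\bar{\mathsf h}(S_r)\le\alpha L+4\kappa r+O(1).$$

The sum $S_r$ contains a copy of $\Pi_i(\tau)A$ for each $i$. By (13), adding $\Pi_i(\tau)A_i$ raises its entropy by at most $\kappa N$. Dropping the independent term $S_r$ afterwards gives

$$\bar{\mathsf h}\Big(\sum_i\Pi_i(\tau)A_i\Big)\le\alpha L+4\kappa r+O(1).$$

By (11) and (15), replacing $\Pi_i(\tau)$ by $\omega_i$ changes the left side by $O_D(1)$. Comparison with (14) gives

$$(1-\alpha)L\le\frac{24\kappa n}{D-2}\,L+O_D(1).$$

The constant $\kappa$ does not depend on $D$. Choosing $D$ large and then letting $P\to\infty$ yields a contradiction. Hence $\Gamma(P)\to\infty$. ∎

## References

[1] S. Shahsavari, F. Shirani, M. A. Khojastepour, and E. Erkip, "Opportunistic temporal fair mode selection and user scheduling for full-duplex systems," arXiv:1905.08992, 2019.

[2] C. Karakus and S. Diggavi, "Opportunistic scheduling for full-duplex uplink-downlink networks," arXiv:1504.05898, 2015.

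[3] A. Sahai, S. Diggavi, and A. Sabharwal, "On degrees-of-freedom of full-duplex uplink/downlink channel," in *Proc. IEEE Information Theory Workshop*, 2013.

[4] S.-W. Jeon, S. H. Chae, and S. H. Lim, "Degrees of freedom of full-duplex multiantenna cellular networks," arXiv:1501.02889, 2015.

[5] K. Shen, R. K. Farsani, and W. Yu, "Capacity limits of full-duplex cellular network," arXiv:1905.00944, 2019.

[6] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

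[9] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[12] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[13] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, 2008.

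[16] A. Bush and Y. Zhao, "New upper bound for sums of dilates," arXiv:1607.04888, 2016.

[17] A. Brauer, "On addition chains," *Bull. Amer. Math. Soc.*, vol. 45, 1939.

[18] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[22] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[23] V. G. Sprindžuk, *Mahler's Problem in Metric Number Theory*. American Mathematical Society, 1969.
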